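# Sharp failure exponents for Wasserstein nuclear norm graph clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that Wasserstein robust nuclear norm summarization fails to recover the clusters of a stochastic block model from $N$ independent samples. De Roux and Velasco bounded this probability for two clusters. We bound it for any number of clusters of any sizes and, outside one critical scale, determine its logarithm to first order together with the sharp sample threshold. We also find the Wasserstein radius which gives the fastest decay in $N$.

## 1. Introduction

Let $C_1,\dots,C_\ell$ be a partition of $[n]$ into clusters of sizes $n_1\le\dots\le n_\ell$, and let $0<\alpha<\frac12$. A stochastic block model $\mathcal G$ on this partition has *margin* $\alpha$ if its independent edges have probability $p_t\ge\frac12+\alpha$ inside $C_t$ and $q\le\frac12-\alpha$ between clusters. Let $A^*$ be the $\{0,1\}$-matrix recording which pairs share a cluster. As in [8], all adjacency matrices have ones on the diagonal.

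Given independent samples $B_1,\dots,B_N$ of $\mathcal G$, de Roux and Velasco [8] estimate $A^*$ by *Wasserstein robust nuclear norm summarization* (WRNS):

$$\min_{A\in K}\ \frac1N\sum_{k=1}^N\|A-B_k\|_1+\delta\|2A-J\|_*.\tag{1}$$

Here $J=11^t$, $K$ is the set of symmetric matrices with entries in $[0,1]$, and $\delta>0$ is the radius of a Wasserstein ball. We say that WRNS *fails* if $A^*$ is not the unique minimizer. Let $F(\delta)$ be the largest failure probability among models with margin $\alpha$ on the given partition, and let $F^*=\inf_{\delta>0}F(\delta)$.

The main theorem of [8] states, for $\ell=2$ and $\delta=n\alpha/4$, a failure bound which decays exponentially in $N$ at a rate below $9n\alpha^4/256$. The case of more clusters is left open there (Remark 3.4). We consider the following question.

**Problem 1.1.** *For an arbitrary partition, how small is $F^*$, and which radius should be used?*

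Three quantities enter the answer. The first is

$$I=-\tfrac12\log(1-4\alpha^2)\ge2\alpha^2.$$

The second is $m$, defined as $n$ if $\ell\le2$ and as $n_1$ if $\ell\ge3$. For the third, let $H=2A^*-J$ and let $S$ be obtained from $H$ by replacing each nonzero eigenvalue by its sign. The *effective size* of the partition is

$$\kappa=1\big/\max_{i,j}H_{ij}S_{ij}.$$

We compute it in Section 2, where we show that

$$\kappa=n\ \ (\ell\le2),\qquad \sqrt{n_1n_2}\le\kappa\le3\sqrt{n_1n_2}\ \ (\ell=3),\qquad m\le\kappa\le3m\ \ (\ell\ge4).$$

We begin with a finite-sample guarantee for every $\ell$. Write $x_+=\max(x,0)$.

**Theorem 1.2.** *If $\delta=\theta m\alpha$ with $0<\theta<1$, then*

$$F(\delta)\le n\ell\,e^{-(1-\theta)^2N(m-1)I}+2n\exp\Big(-\big(\tfrac12(1-\theta)\delta\sqrt N-\sqrt n\big)_+^2\Big).$$

For two clusters, $n\ge128$ and the radius of [8], this decays at rate at least $\frac98(n-1)\alpha^2$. Our main result gives matching upper and lower bounds.

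**Theorem 1.3.** *Fix $0<\epsilon\le\frac12$. Consider any sequence of partitions, margins and sample sizes in which $\alpha$ is bounded away from $\frac12$, $m\alpha\to\infty$ and $NmI\to\infty$.*

*(1) If $\kappa^2/n\to\infty$, then*

$$-\log F^*=\left[mI\Big(\sqrt N-\frac{\sqrt n}{\kappa\alpha}\Big)_+^2-\log n\right]_++o(NmI).$$

*(2) If $\kappa^2/n\to0$ and $NI\ge(1+\epsilon)\log(n/\kappa^2)$, then*

$$-\log F^*=[NmI-\log n]_++o(NmI).$$

*(3) Let*

$$N^*=\begin{cases}\left(\dfrac{\sqrt n}{\kappa\alpha}+\sqrt{\dfrac{\log n}{mI}}\right)^2&\text{if }\kappa^2/n\to\infty,\\[3mm] \max\left\{\dfrac{\log(n/\kappa^2)}{I},\dfrac{\log n}{mI}\right\}&\text{if }\kappa^2/n\to0.\end{cases}$$

*Then $F^*\to0$ if $N\ge(1+\epsilon)N^*$, and $F^*\to1$ if $N\le(1-\epsilon)N^*$.*

The exponents are attained at $\delta=\sqrt{n/N}+\eta\kappa\alpha$ in part (1) and at $\delta=\eta\kappa\alpha$ in part (2), where $\eta\to0$ slowly enough. Here are two consequences for fixed $\alpha$.

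- Suppose there are three clusters, two of them of linear size. Then WRNS succeeds *from one graph* once the third has $(1+\epsilon)\log n/I$ vertices, and this constant is sharp. The usual penalty $\|A\|_*$ needs order $\sqrt n$ vertices [20].
- Suppose $\ell\ge4$ and $m=n^b$ with $0<b<\frac12$. Then $N^*\sim(1-2b)\log n/I$, and at this threshold $-\log F^*$ jumps from $o(1)$ to order $m\log n$.

Finally we return to the regime of [8], where $N\to\infty$ for a fixed partition. Put $\operatorname{rate}(\delta)=\liminf_{N}-\frac1N\log F(\delta)$. Let $d(x)$ be the relative entropy of Bernoulli$(\frac{1+x}2)$ with respect to Bernoulli$(\frac12+\alpha)$, and let

$$\beta=\operatorname{artanh}(2\alpha),\qquad\gamma=\min_{0<y\le1}\frac{d(-y)}{y^2},\qquad\delta_0=\sqrt{\frac{mI}{2\gamma}}.$$

**Theorem 1.4.** *Fix $\alpha$. Along any sequence of partitions with $m\to\infty$,*

$$\sup_{\delta>0}\operatorname{rate}(\delta)=mI-2\beta\,\frac m\kappa\,\delta_0+o(\sqrt m).$$

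*If $\kappa=O(m)$, which is automatic for $\ell\ne3$, then every radius whose rate is within $o(\sqrt m)$ of the supremum equals $(1+o(1))\delta_0$.*

For two clusters the best radius therefore has order $\sqrt n$, and its rate is $nI-O(\sqrt n)$. This is optimal to first order among all estimators, since the best test between two bipartitions differing in one vertex has error rate $(n-1)I$. For $\ell\ge3$ our lower bounds concern WRNS only.

The proofs show that, for a suitable radius, WRNS fails essentially only when the edges between one vertex and one cluster are atypical. To exclude other causes of failure at exponentially small probabilities, we build a subgradient from the data. For small clusters, and for Theorem 1.4, we first truncate the data and then restore them only where necessary.

### 1.1. Relation to previous work

The closest results fall into three groups.

1. Nuclear norm programs with many clusters are analyzed in [5, 6, 17, 20], and with several snapshots in [16]. Their recovery conditions are determined up to constant or logarithmic factors. Small clusters can also be reached by repeatedly removing large ones [2].
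2. Sharp thresholds for semidefinite programs on one sparse graph are known for boundedly many clusters of linear size [14, 19] and for $o(\log n)$ equal clusters [1]. Guo, Fang and Lu [13] treat order $\log n$ equal clusters and find, as we do, a local and a spectral obstruction. The exponents in [10, 13] measure the size of the estimation error, whereas ours measure the probability of any error.
3. For several graphs, Paul and Chen [18] give minimax misclassification rates, and Dharmawan and Chin [9] analyze a spectral method for two clusters.

Within the model of [8], Theorem 1.3 goes beyond these results in two ways. It gives sharp constants for polynomially many clusters of unequal sizes, including sizes far below $\sqrt n$. It also gives the failure exponent throughout the range above the threshold.

We take the sign involution below from [8] and the monotonicity argument from Feige and Kilian [11]. Dual certificates with rank-one blocks appear in [15, 19].

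## 2. Cluster structures and their effective size

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Matrix inequalities are entrywise, and $\widetilde Z=H\circ Z$ is the entrywise product with $H$. Put

$$\mu=2\alpha,\qquad\lambda=2\delta,\qquad\mathcal E=NmI,\qquad M=\frac1N\sum_k(2B_k-J).$$

With $Z=2A-J$, the objective in (1) is $(n^2-\Phi(Z))/2$, where

$$\Phi(Z)=\langle M,Z\rangle-\lambda\|Z\|_*.$$

Thus WRNS maximizes $\Phi$ over symmetric matrices with entries in $[-1,1]$. For such matrices,

$$\Phi(H)-\Phi(Z)=\langle\widetilde M,J-\widetilde Z\rangle+\lambda(\|Z\|_*-\|H\|_*),\qquad J-\widetilde Z\ge0.\tag{2}$$

This gives two reductions. First, increasing $\widetilde M$ preserves success. By coupling, $F(\delta)$ is attained at $p_t=\frac12+\alpha$ and $q=\frac12-\alpha$, which we assume from now on. Then

$$\widetilde M=X+(1-\mu)\mathrm{Id},$$

where $X_{ii}=\mu$ and the $X_{ij}$, $i<j$, are independent averages of $N$ independent signs of mean $\mu$.

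Second, if $\ell=2$ then $H=hh^t$ for a sign vector $h$, so $\|Z\|_*=\|\widetilde Z\|_*$. In the variable $\widetilde Z$, (2) is then the same as for one cluster, and $m=\kappa=n$ in both cases. **We therefore assume $\ell\ne2$**, so that $m=n_1$.

Let $U$ be the $n\times\ell$ matrix with columns $1_{C_a}/\sqrt{n_a}$. The matrix $H$ is the blow-up of the invertible $\ell\times\ell$ matrix $2\,\mathrm{Id}-J$. Hence it has the same range as $U$, and it has exactly one negative eigenvalue when $\ell\ge3$. In particular $\widetilde S$ takes a constant value $s_{ab}$ on each block $C_a\times C_b$.

**Lemma 2.1.** *We have $s_{ab}>0$ for $a\ne b$. There is $a_*\in\{1,2\}$ such that*

$$s_{a_*1}=1/\kappa,\qquad\sqrt{mn_{a_*}}\le\kappa\le3\sqrt{mn_{a_*}}.$$

*One can take $a_*=2$ if $\ell=3$, and $\kappa\le3m$ if $\ell\ge4$.*

*Proof.* The case $\ell=1$ is clear, so let $\ell\ge3$. Since $\|S\|=1$ we have $|s_{ab}|\le(n_an_b)^{-1/2}$, which will give the lower bound on $\kappa$.

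Choose $\tau>0$ so that the numbers $x_a=n_a/(2n_a+\tau)\in(0,\frac12)$ sum to one. Put

$$y_a=1-2x_a,\qquad\Sigma=\sum_ax_ay_a=1-2\sum_ax_a^2.$$

Since $n_ay_a=\tau x_a$, the vector $v$ equal to $y_a$ on $C_a$ satisfies $Hv=-\tau v$ and $\|v\|^2=\tau\Sigma$. Therefore $S=UU^t-2vv^t/(\tau\Sigma)$, that is,

$$s_{ab}=\frac{2y_ay_b}{\tau\Sigma}\quad(a\ne b),\qquad s_{aa}=\frac1{n_a}-\frac{2y_a^2}{\tau\Sigma}.$$

The off-diagonal values are positive and $s_{12}$ is the largest of them. For $a\ne1$ and $w=1-x_1-x_a$,

$$\tau(s_{11}-s_{aa})=(x_a-x_1)\Big(\frac1{x_1x_a}-\frac{8w}\Sigma\Big).$$

We claim that $\Sigma\ge8x_1x_aw$. If $w\le\frac12$, then

$$\Sigma\ge1-2(x_1^2+x_a^2+w^2)=8x_1x_aw+y_1y_a(1-2w).$$

If $w>\frac12$, convexity bounds the sum of the remaining $x_b^2$ by $\frac14+(w-\frac12)^2$. Using $1-w\ge2x_1x_a$, we get

$$\Sigma\ge4x_1x_a+2(1-w)(2w-1)\ge8x_1x_aw.$$

This proves the claim, so $1/\kappa=\max(s_{11},s_{12})$.

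If $\ell\ge4$, then $x_1+x_b\le\frac12$ and hence $x_by_b\ge x_1y_1$ for $b=2,3$. Thus $ms_{11}=1-2x_1y_1/\Sigma\ge\frac13$.

If $\ell=3$, then $y_1+y_2+y_3=1$ and $\Sigma=y_1y_2+y_1y_3+y_2y_3\le3y_1y_2$. Consequently

$$n_1s_{11}=\frac{y_2y_3}\Sigma\le\frac{y_2(y_2+y_3)}\Sigma=n_1s_{12},\qquad n_1n_2s_{12}^2=\frac{(y_2+y_3)(y_1+y_3)y_1y_2}{\Sigma^2}\ge\frac19.\qquad\square$$

We will also use the following binomial estimates.

**Lemma 2.2.** *Let $\xi$ be the average of $k$ independent signs of mean $\mu$, and let $0\le\theta\le1$.*

*(1) For $y\ge0$, $\ \mathbb P\{\xi\le\theta\mu-y\}\le\exp(-(1-\theta)^2kI-ky^2/2)$.*

*(2) Fix $\theta$ and $0<\eta\le\frac12$. Suppose $\mu\le\mu_0<1$, $k\mu^2\to\infty$, and either $\theta=0$ or $\mu\to0$. Then eventually*

$$\mathbb P\{\xi\le(\theta-\eta)\mu\}\ge\exp\big(-((1-\theta)^2+c\eta)kI\big),$$

*where $c$ depends only on $\mu_0$.*

*Proof.* We have $d(\mu)=d'(\mu)=0$, $d(0)=I$ and $d''(x)=1/(1-x^2)$. Taylor's formula gives

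$$d(x)=(\mu-x)^2\int_0^1\frac{s\,ds}{1-(x+(\mu-x)s)^2},$$

and therefore

$$(1-\theta)^2I\le d(\theta\mu)\le\frac{(1-\theta)^2I}{1-\mu^2}.$$

Also $d(\theta\mu-y)\ge d(\theta\mu)+y^2/2$. Chernoff's bound proves (1).

For (2), change the mean of the signs to $x=(\theta-2\eta)\mu$. By Chebyshev's inequality the event then has probability $1-o(1)$. By the data processing inequality, its original probability is at least $\exp(-(1+o(1))(kd(x)+\log2))$. Finally, $d(x)\le d(\theta\mu)+4\eta\mu^2/(1-\mu^2)$. $\square$

## 3. Exact community detection with any number of clusters

We first give deterministic conditions for success and for failure, and then estimate their probabilities. A *segment* is a set of positions $\{i\}\times C_b$. For a matrix $T$, we write $\bar T_{ib}$ for its mean on this segment and $\bar T^{ab}$ for its mean on the block $C_a\times C_b$.

### 3.1. Subdifferentials and conditions for exactness

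Among symmetric matrices, the subdifferential of $\lambda\|\cdot\|_*$ at $H$ is [21]

$$\{\lambda S+W:\ WU=0,\ \|W\|\le\lambda\}.\tag{3}$$

Note that $WU=0$ holds exactly when all segment means of $\widetilde W$ vanish.

**Lemma 3.1.** *If $H$ maximizes $\Phi$, there is a symmetric $\Gamma$ with $\|\Gamma\|\le\lambda$ and $\widetilde\Gamma\le\widetilde M$. Moreover, $\bar X_{i1}\ge\lambda s_{a1}-1/m$ for all $a$ and all $i\in C_a$.*

*Proof.* Optimality means that $M-\Gamma$ is in the normal cone of the cube at $H$ for some $\Gamma$ in (3). This says that $\widetilde\Gamma\le\widetilde M$. Averaging over $\{i\}\times C_1$ gives the last claim. $\square$

For a matrix $G$, let $G_a$ be the submatrix formed by its rows in $C_a$.

**Theorem 3.2.** *Let $X'\le X$ be symmetric, let $c\in\mathbb R$ and $r>0$, and put $G=H\circ(X'-cJ)$. Let $\omega$ be either of*

$$\omega_1=\max_a\frac{\|G_aU\|^2}{n_a},\qquad\omega_2=\frac{3\|G\|^2}\kappa+\|G\|\max_i\bar X'_{i1}.$$

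*Suppose that all segment means of $X'$ exceed $\lambda/\kappa$, that all its block means are at least $\lambda/\kappa+r$, and that $\|G\|+\omega/r\le\lambda$. Then $H$ is the unique maximizer of $\Phi$.*

*Proof.* The matrix $T=X'-\lambda\widetilde S$ has positive segment means, and its block means are at least $r$. Define

$$R_{ij}=\frac{\bar T_{ib}\,\bar T_{ja}}{\bar T^{ab}}>0\qquad(i\in C_a,\ j\in C_b).$$

This symmetric matrix has the same segment means as $T$. Hence $W=\widetilde T-\widetilde R$ satisfies $WU=0$.

To bound $\|W\|$ it suffices to consider unit vectors $\xi$ whose restrictions $\xi_a$ to the clusters each sum to zero. Let $g_{ab}$ be the absolute value of the $b$-th entry of $\xi_a^tG_aU$. Then

$$\Big|\sum_{i\in C_a}\xi_i\bar T_{ib}\Big|=\Big|\sum_{i\in C_a}\xi_i\bar X'_{ib}\Big|=\frac{g_{ab}}{\sqrt{n_b}},\qquad\sum_bg_{ab}^2\le\|G_aU\|^2\|\xi_a\|^2.$$

Since $\widetilde T-G$ is constant on blocks,

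$$|\xi^tW\xi|\le\|G\|+\frac1r\sum_{a,b}\frac{g_{ab}g_{ba}}{\sqrt{n_an_b}}.$$

The sum is at most $\sum_{a,b}g_{ab}^2/n_a\le\omega_1$. It is also at most $\omega_2$. Indeed, Lemma 2.1 gives $\sqrt{n_an_b}\ge\kappa/3$ for $(a,b)\ne(1,1)$, and the remaining term is controlled by $g_{11}\le\|G\|$ and $g_{11}\le m\max_i\bar X'_{i1}$.

Thus $\lambda S+W=\widetilde{X'}-\widetilde R$ belongs to (3). By (2), every feasible $Z\ne H$ satisfies

$$\Phi(H)-\Phi(Z)\ge\langle\widetilde M-X'+R,\,J-\widetilde Z\rangle>0.\qquad\square$$

### 3.2. Upper bounds for the failure probability

**Lemma 3.3.** *Let $G=H\circ(X-\mu J)$ and $u\ge0$.*

*(1) With probability at least $1-2ne^{-u}$, $\ \|G\|\le2(1+\mu)(\sqrt n+\sqrt u)/\sqrt N$.*

*(2) With probability at least $1-\ell e^{-u}$, $\ \|G_aU\|^2\le36(n_a+\ell+u)/N$ for all $a$.*

*(3) Let $Y\ge0$ be symmetric, with zero diagonal and independent entries above it. Suppose $\mathbb P\{Y_{ij}>y\}\le\rho e^{-Ny^2/2}$ for all $y\ge0$, where $\rho\le1$. If $u\ge\log n\ge1$, then with probability at least $1-e^{-u}$,*

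$$\|\widetilde Y-\mathbb E\widetilde Y\|\le c_0\sqrt{(n\rho+u)/N},$$

*where $c_0$ is an absolute constant.*

*Proof.* (1) Each off-diagonal entry of $G^\circ=\sqrt NG/(1+\mu)$ is $N^{-1/2}$ times a sum of $N$ independent centered variables in $[-1,1]$. By convexity, replacing these variables by symmetric signs can only increase $\mathbb E\operatorname{Tr}\cosh(sG^\circ)$. The moments of a normalized sum of symmetric signs are nonnegative and at most the Gaussian moments.

Let $\Xi$ be a GOE matrix with off-diagonal variance one. Its top eigenvalue has mean at most $2\sqrt n$ and is a $\sqrt2$-Lipschitz function of standard Gaussians [7]. Expanding the trace and using Gaussian concentration,

$$\mathbb E\operatorname{Tr}\cosh(sG^\circ)\le\mathbb E\operatorname{Tr}e^{s\Xi}\le ne^{2s\sqrt n+s^2}.$$

Apply Markov's inequality with $s=\sqrt u$.

(2) For unit vectors $x,w$, Hoeffding's inequality gives $\mathbb P\{x^tGw>s\}\le e^{-Ns^2/4}$. The norm of $G_aU$ is at most twice the maximum of its bilinear form over two $\frac14$-nets, which together give at most $9^{n_a+\ell}$ pairs. Take a union bound.

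(3) Let $k=\lceil u\rceil$. Let $b$ and $g$ be independent symmetric matrices with zero diagonal, with independent Bernoulli$(\rho)$ and standard Gaussian entries respectively. The tail assumption gives

$$\mathbb EY_{ij}^{2h}\le\rho\,h!\,(2/N)^h\le(2/N)^h\,\mathbb E(b_{ij}g_{ij})^{2h}\qquad(h\ge1).$$

Symmetrizing and expanding the trace,

$$\mathbb E\|\widetilde Y-\mathbb E\widetilde Y\|^{2k}\le n(8/N)^k\,\mathbb E\|b\circ g\|^{2k}.$$

Let $D$ be the largest row sum of $b$. By Bandeira and van Handel [4, Theorem 1.1], $\mathbb E_g\|b\circ g\|=O(\sqrt D+\sqrt{\log n})$. Gaussian concentration then bounds the conditional $L^{2k}$-norm by $O(\sqrt D+\sqrt k)$. Since $\mathbb Ee^D\le ne^{2n\rho}$, the $L^k$-norm of $D$ is at most $2n\rho+\log n+k$. Markov's inequality completes the proof. $\square$

*Proof of Theorem 1.2.* By Lemma 2.2(1), all segment means of $X$ exceed $\theta\mu=\lambda/m\ge\lambda/\kappa$, except with probability at most the first term. By Lemma 3.3(1), $\|G\|\le(1-\theta)\lambda$, except with probability at most the second term.

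When both events hold, all block means are at least

$$\mu-\|G\|/m\ge\theta\mu+(1-\theta)^2\mu.$$

Take $X'=X$, $c=\mu$ and $r=(1-\theta)^2\mu$. Then $\omega_1/r\le\|G\|^2/(mr)\le\theta\lambda$, so Theorem 3.2 applies. $\square$

For the rest of Section 3 we make the standing assumptions of Theorem 1.3. In particular $I\asymp\mu^2$. By Lemma 2.1, each of $\ell$, $n/n_\ell$ and $n/n_{a_*}$ is at most

$$\nu:=3+9mn/\kappa^2.$$

Since $m,\mathcal E\to\infty$,

$$\log\nu=o(\mathcal E)\quad\text{if } n/\kappa^2=O(NI),\text{ or if } NI\to\infty\text{ and }\log(n/\kappa^2)\le2NI.\tag{4}$$

**Proposition 3.4.** *Fix a sufficiently small $\eta>0$. Assume $\mathcal E\ge\log n$ and one of the following:*

*(A) $\kappa^2/n\to\infty$ and $\theta_0:=\sqrt{n/N}/(\kappa\alpha)\le1-2\eta$.*

*(B) $NI\to\infty$ and $NI\ge(1+\epsilon)\log(n/\kappa^2)$. In this case put $\theta_0=0$.*

*Then $\delta=(\theta_0+\eta)\kappa\alpha$ satisfies*

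$$F(\delta)\le n\exp\big(-((1-\theta_0-2\eta)^2-o(1))\mathcal E\big).$$

*Proof.* By Lemma 2.2(1) and (4), we may assume that all segment means of $X$ exceed $(\theta_0+2\eta)\mu=\lambda/\kappa+\eta\mu$. We may also discard events of probability $O(ne^{-\mathcal E})$. We use Lemma 3.3 with $u=\mathcal E$ and Theorem 3.2 with $r=\eta\mu$. Note that $\sqrt{\mathcal E/N}=O(\mu\sqrt m)=o(\kappa\mu)$.

*Case (A).* Take $X'=X$ and $c=\mu$. Then

$$\|G\|\le2\sqrt{n/N}+2\mu\sqrt n+o(\kappa\mu)=(\theta_0+o(1))\kappa\mu.$$

Since $\ell\le\nu=o(m)$, we also have $\omega_1=O(1/N+\mu^2)=o(m\mu^2)$. Hence $\|G\|+\omega_1/r\le\lambda$ eventually.

*Case (B).* Let $t=4\eta\mu$ and $Y_{ij}=(t-X_{ij})_+$. Call a segment *exceptional* if the mean of $Y$ on it exceeds $t/2$. Put $X'=X$ on exceptional segments and their transposes, and $X'=\min(X,t)$ elsewhere. All segment means of $X'$, and hence all its block means, are at least $2\eta\mu$. Write $X'=tJ-Y+V$, which defines $V$. With $y_0=\mathbb EY_{12}$ and $c=t-y_0$,

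$$G=-(\widetilde Y-\mathbb E\widetilde Y)+y_0\mathrm{Id}+\widetilde V.$$

We show that each term has norm $o(\kappa\mu)$.

By Lemma 2.2(1), $Y$ satisfies the hypothesis of Lemma 3.3(3) with $\rho=e^{-(1-4\eta)^2NI}$. If $(1-4\eta)^2(1+\epsilon)\ge1$, then $n\rho\le\kappa^2$. Since $N\mu^2\to\infty$ and $y_0\le2/\sqrt N$, the first two terms have norm $o(\kappa\mu)$.

For a segment $\sigma=\{i\}\times C_b$, let $v_\sigma=\sum_{j\in C_b}X_{ij}^2$ if $\sigma$ is exceptional, and $v_\sigma=0$ otherwise. Then $\|V\|_F^2\le2\sum_\sigma v_\sigma$. An exceptional segment has $\sum_jY_{ij}^2\ge n_bt^2/4$, and $\mathbb Ee^{NY_{ij}^2/4}\le1+\rho\le2$. Thus

$$\mathbb P\{\sigma\text{ is exceptional}\}\le(2e^{-\eta^2N\mu^2})^{n_b}.$$

Let $\zeta=\eta^2/16$. Since $X_{ij}-\mu$ is subgaussian with variance proxy $1/N$, and $X_{ij}^2\le2\mu^2+2(X_{ij}-\mu)^2$, we have $\mathbb Ee^{4\zeta NX_{ij}^2}\le2e^{\eta^2N\mu^2/2}$. By Cauchy–Schwarz, eventually

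$$\mathbb Ee^{2\zeta Nv_\sigma}\le1+(4e^{-\eta^2N\mu^2/2})^{n_b/2}\le1+e^{-c_1\mathcal E}$$

for a constant $c_1>0$.

Finner's inequality [12] states that $\mathbb E\prod f_\sigma\le\prod(\mathbb Ef_\sigma^2)^{1/2}$ for nonnegative functions of independent variables, provided each variable enters at most two of them. Each $X_{ij}$ enters two segments, so by (4), eventually

$$\log\mathbb Ee^{\zeta N\sum_\sigma v_\sigma}\le n\ell e^{-c_1\mathcal E}\le\kappa^2\nu^2e^{-c_1\mathcal E}\le\kappa^2.$$

With probability at least $1-e^{-\mathcal E}$ we obtain

$$\|V\|_F^2\le\frac{2(\kappa^2+\mathcal E)}{\zeta N}=o(\kappa^2\mu^2).$$

Hence $\|G\|=o(\kappa\mu)$. Finally, Hoeffding's inequality gives $\max_i\bar X'_{i1}\le\max_i\bar X_{i1}\le\mu+\sqrt{2I}=O(\mu)$, except with probability $ne^{-\mathcal E}$. So $\|G\|+\omega_2/r=o(\kappa\mu)$, and Theorem 3.2 applies. $\square$

### 3.3. Matching lower bounds

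We first estimate the probability that some segment has a small mean.

**Lemma 3.5.** *Fix $\theta\in[0,1]$, and suppose $\theta=0$ or $\mu\to0$. For any cluster $C_a$, the probability that $\bar X_{i1}<\theta\mu-1/m$ for some $i\in C_a$ is at least*

$$(1-o(1))\Big(1-\exp\big(-n_ae^{-((1-\theta)^2+o(1))\mathcal E}\big)\Big).$$

*Proof.* Fix $0<\eta<\frac1{10}$ and a set $L\subseteq C_a$ of size $\lceil\eta n_a\rceil$. For $i\in L$, consider the event that the mean of $X_{ij}$ over $j\in C_1\setminus L$ is at most $(\theta-5\eta)\mu$. These events are independent. By Lemma 2.2(2), each has probability at least $e^{-((1-\theta)^2+O(\eta))\mathcal E}$.

Condition on $i$ being the first index whose event occurs. The sum of $X_{ij}$ over $j\in C_1\cap L$ is independent of this conditioning. By Chebyshev's inequality it is at most $2\eta m\mu$ with probability $1-o(1)$. In that case

$$\bar X_{i1}\le\theta\mu-\eta\mu/2<\theta\mu-1/m.$$

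Now let $\eta\to0$ slowly enough. $\square$

The next lemma excludes whole ranges of radii.

**Lemma 3.6.** *Fix $0<\eta<1$. In each of the following cases, with probability $1-o(1)$ the matrix $H$ maximizes $\Phi$ for no $\lambda$ in the stated range.*

*(1) $\lambda\le2(1-\eta)\sqrt{n/N}$, provided $N\mu^2\to0$.*

*(2) $\lambda\le2\kappa\mu$, provided $\kappa^2/n\to0$ and $NI\le(1-\epsilon)\log(n/\kappa^2)$.*

*(3) $\lambda\ge(1+\eta)\kappa\mu$.*

*Proof.* (1) We construct a better feasible matrix. Let $G=H\circ(X-\mu J)$ and $\hat G=\sqrt{N/n}\,G$. The variables $\sqrt NG_{ij}$, $i<j$, are independent and centered, with variance tending to one and uniformly bounded moments of each order. By the moment form of Wigner's theorem (see [3, §2.1]), $n^{-1}\operatorname{Tr}\hat G^{2h}$ converges in probability to the $h$-th Catalan number. We can therefore fix an odd $k$ such that $n^{-1}\operatorname{Tr}\hat G^{k+1}\to w^{k+1}$ with $w>2-\eta$. For $Z_0=\sqrt n\,\hat G^k$, this and Hölder's inequality give

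$$\langle\hat G,Z_0\rangle=(w^{k+1}+o_{\mathbb P}(1))n^{3/2},\qquad\|Z_0\|_*\le(w^k+o_{\mathbb P}(1))n^{3/2}.\tag{5}$$

We claim that $\mathbb E\sum_{i,j}(\hat G^k)_{ij}^4=O(1)$. Expand it over quadruples of walks of length $k$ with common endpoints. Each quadruple contributes $O(n^{-2k})$, and contributes zero unless it has no loops and uses every edge at least twice. Its union is then connected and has at most $2k$ edges. If it had $2k+1$ vertices, it would be a tree with every edge used exactly twice. But odd walks in a tree have distinct endpoints, and all four walks must cross each edge of the path joining them. So there are at most $2k$ vertices, which proves the claim.

Let $\Lambda=(N\mu^2)^{-1/4}\to\infty$, and obtain $Z_1$ by clipping the entries of $Z_0$ to $[-\Lambda,\Lambda]$. Then

$$\|Z_1-Z_0\|_F^2\le\Lambda^{-2}\sum_{i,j}(Z_0)_{ij}^4=o_{\mathbb P}(n^2).$$

Since $\|\cdot\|_*\le\sqrt n\|\cdot\|_F$ and $\|\hat G\|_F=O_{\mathbb P}(\sqrt n)$, (5) also holds for $Z_1$. Recall that $M=G+\mu H+(1-\mu)\mathrm{Id}$. With probability $1-o(1)$, for every $\lambda$ in the range,

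$$\Phi(Z_1/\Lambda)\ge\frac{\eta n^2}{\Lambda\sqrt N}-\mu n^2-n=(\eta\Lambda-1-o(1))\mu n^2.$$

On the other hand, $\Phi(H)\le\langle M,H\rangle=(1+o_{\mathbb P}(1))\mu n^2$.

(2) For a small constant $\eta'>0$, let $\pi=\mathbb P\{X_{12}\le-\eta'\mu\}$. We check along subsequences that $n\pi/\kappa^2\to\infty$. If $N\mu^2\to\infty$, Lemma 2.2(2) gives

$$\pi\ge e^{-(1+\epsilon)NI}\ge(\kappa^2/n)^{1-\epsilon^2}.$$

If $N\mu^2$ is bounded, then $\pi$ is bounded away from zero. This follows from the central limit theorem when $N\to\infty$, and from $\pi\ge(\frac{1-\mu}2)^N$ when $N$ is bounded.

Hence, with probability $1-o(1)$, more than $(2\kappa/\eta')^2$ entries in the first row of $X$ are at most $-\eta'\mu$. Any $\Gamma$ with $\widetilde\Gamma\le\widetilde M$ then has a first row of norm greater than $2\kappa\mu$. Apply Lemma 3.1.

(3) For a fixed $i\in C_{a_*}$, Chebyshev's inequality gives $\bar X_{i1}+1/m=(1+o_{\mathbb P}(1))\mu$. Apply Lemma 3.1. $\square$

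*Proof of Theorem 1.3.* We will use the inequality

$$F^*\ge(1-o(1))\Big(1-\exp\big(-ne^{-((1-\theta)^2+o(1))\mathcal E}\big)\Big).\tag{6}$$

It implies $-\log F^*\le[(1-\theta)^2\mathcal E-\log n]_++o(\mathcal E)$. Since $s_{\ell1}>0$, Lemmas 3.1 and 3.5 with $a=\ell$ prove (6) with $\theta=0$ whenever $\log\nu=o(\mathcal E)$.

*Suppose $\kappa^2/n\to\infty$.* Passing to a subsequence, assume that $\theta_0=\sqrt{n/N}/(\kappa\alpha)$ tends to $\theta_*\in[0,\infty]$. If $\theta_*>0$, then $N\mu^2=4n/(\kappa\theta_0)^2\to0$, so Lemma 3.6(1) excludes all $\lambda\le(1-\eta)\theta_0\kappa\mu$.

If $\theta_*>1$, Lemma 3.6(3) excludes the remaining radii when $\eta$ is small. Thus $F^*\to1$, as parts (1) and (3) require.

If $0<\theta_*\le1$, the remaining radii eventually satisfy $\lambda/\kappa\ge(1-2\eta)\theta_*\mu$. Lemmas 3.1 and 3.5 with $a=a_*$, together with (4), give (6) with $\theta=(1-2\eta)\theta_*$. Letting $\eta\to0$ gives (6) with $\theta=\theta_*$. For $\theta_*=0$ we proved this above.

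The opposite inequality in part (1) is trivial if $\theta_*=1$ or $\mathcal E<\log n$. Otherwise it follows from Proposition 3.4(A) by letting $\eta\to0$.

For part (3) with $\theta_*\le1$, note that

$$\sqrt{N^*/N}=\theta_0+\sqrt{(\log n)/\mathcal E}.$$

Hence, for some $c>0$, the quantity $(1-\theta_*)^2\mathcal E-\log n$ is eventually at least $c\mathcal E$ when $N\ge(1+\epsilon)N^*$, and at most $-c\mathcal E$ when $N\le(1-\epsilon)N^*$. Apply part (1) in the first case and (6) in the second.

*Suppose $\kappa^2/n\to0$.* If $NI\le(1-\epsilon)\log(n/\kappa^2)$, then $F^*\to1$ by Lemma 3.6(2) and (3). Otherwise (4) applies, so (6) holds with $\theta=0$. Together with Proposition 3.4(B), this proves part (2). It also gives $F^*\to1$ when $\mathcal E\le(1-\epsilon)\log n$. Part (3) follows. $\square$

*Remark 3.7.* When $\kappa\asymp\sqrt n$, the same proofs give the formula of part (2) if $NI\to\infty$, and give $F^*\to1$ if $NI\to0$. We do not determine the transition when $\kappa\asymp\sqrt n$ and $NI\asymp1$ simultaneously.

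## 4. The optimal Wasserstein radius

In this section $\alpha$ is fixed. Implicit constants depend only on $\alpha$ unless a subscript indicates otherwise. We have $d(x)=I-\beta x+O(x^2)$ and $d(-x)=d(x)+2\beta x$. The second identity gives $2d(x)+2\beta x=d(x)+d(-x)\ge\gamma x^2$. By convexity in $w$,

$$\gamma w^2\le2d(x)+2\beta w\quad\text{for every $w$ between $0$ and $x$}.\tag{7}$$

The next lemma is deterministic. It shows that just above $\delta_0$, data of total relative entropy at most $mI$ can cause failure only through a segment mean.

**Lemma 4.1.** *Fix $0<\epsilon<1$, let $\delta=(1+\epsilon)\delta_0$, and let $m$ be large enough. Suppose that $\sum_{i<j}d(X_{ij})\le mI$ and that all segment means of $X$ exceed $\lambda/\kappa$. Then $H$ is the unique maximizer of $\Phi$.*

*Proof.* Fix a small $t\in(0,\mu/2)$. Call an entry *low* if $X_{ij}<t$. Each low entry has $d(X_{ij})\ge d(\mu/2)$, so there are $O(m)$ of them. Call a segment *exceptional* if the mean of $\min(X,t)$ on it is less than $t^2$. At least a fraction $t/4$ of the entries of such a segment are low. Therefore the exceptional segments have total length $O(m/t)$, and the set $L$ of their row indices has size $O(1/t)$.

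*Construction of $X'$.* Start with $X$ on $L\times L$ and $\min(X,t)$ elsewhere. In each exceptional segment whose mean is still below $t^2$, continuously raise the entries with column outside $L$, and their transposes, towards those of $X$. Stop when the mean reaches $t^2$ or the segment agrees with $X$. The transposed entries lie in rows outside $L$, so these operations do not interfere with each other. For large $m$, every segment satisfies

$$\bar X'_{ib}\ge\min(t^2,\bar X_{ib})>\lambda/\kappa.$$

*A Frobenius bound.* Let $G=H\circ(X'-tJ)$, and let $G'$ and $G''$ be its blocks on $L\times L^c$ and $L^c\times L^c$. Let $\mathcal P$ be the set of positions in $L\times L^c$ which lie in exceptional segments. On the part of an exceptional segment $\{i\}\times C_b$ lying in $\mathcal P$, the sum of $X'$ is between $-|L|$ and $t^2n_b+|L|$. Thus $|\sum_{\mathcal P}X'_{ij}|=O(tm)+O_t(1)$. Each $X'_{ij}$ lies between $0$ and $X_{ij}$, so (7) gives

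$$\gamma\sum_{\mathcal P}G_{ij}^2\le2\sum_{\mathcal P}d(X_{ij})+O(tm)+O_t(1).$$

Every other nonzero entry of $G'$ or $G''$ is at a low position, where $\gamma G_{ij}^2\le d(X_{ij})+3\gamma t$. Summing,

$$\gamma\big(\|G'\|_F^2+\|G''\|_F^2\big)\le2mI+O(tm)+O_t(1).\tag{8}$$

*A spectral bound.* Split a unit vector as $\xi=\xi_1+\xi_2+\xi_3$. Here $\xi_1$ is its part on $L$, $\xi_2$ holds the coordinates outside $L$ of modulus at least $m^{-1/3}$, and $\xi_3$ holds the rest. Let $a,b,c$ be their squared norms.

The entries of $G$ are bounded by $2$, the support of $\xi_2$ has size at most $m^{2/3}$, and $G''$ has $O(m)$ nonzero entries. Hence $\xi_1^tG\xi_1$, $\xi_1^tG\xi_2$ and $\xi_3^tG\xi_3$ are all $O_t(m^{1/3})$, and

$$|\xi^tG\xi|\le2\sqrt{ac}\,\|G'\|_F+\sqrt{b^2+2bc}\,\|G''\|_F+O_t(m^{1/3}).$$

Since $4ac+b^2+2bc\le(a+b+c)^2=1$, Cauchy–Schwarz and (8) yield

$$\|G\|\le2\delta_0(1+O(t)+o(1)).$$

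The block means of $X'$ are at least $t-\|G\|/m$, so we may take $r=t/2$ in Theorem 3.2. Moreover $\omega_1\le\|G\|^2/m=O(1)$. Choosing $t$ small and then $m$ large gives $\|G\|+\omega_1/r\le\lambda$. $\square$

*Proof of Theorem 1.4.* Fix $0<\epsilon<1$. Each $X_{ij}$ takes at most $N+1$ values, and takes the value $x$ with probability at most $e^{-Nd(x)}$. For $\delta=(1+\epsilon)\delta_0$ and large $m$, Lemma 4.1 and Chernoff's bound give

$$F(\delta)\le(N+1)^{n^2}e^{-NmI}+n\ell\,e^{-N(m-1)d(\lambda/\kappa)}.$$

Since $\lambda/\kappa=O(m^{-1/2})$, it follows that

$$\operatorname{rate}((1+\epsilon)\delta_0)\ge mI-2(1+\epsilon)\beta\frac m\kappa\delta_0-O(1).\tag{9}$$

Next suppose $\delta\le(1-\epsilon)\delta_0$. Let $y$ attain the minimum defining $\gamma$. For large $m$ we can choose a subset of $C_1$ of size

$$k=\big\lceil(2(1-\epsilon)\delta_0+1)/y\big\rceil+2.$$

Suppose $X_{ij}\le-y$ for all distinct $i,j$ in this subset. Then the entries of any $\Gamma$ with $\widetilde\Gamma\le\widetilde M$ sum, on this $k\times k$ block, to at most $k-k(k-1)y<-\lambda k$. This forces $\|\Gamma\|>\lambda$, so WRNS fails by Lemma 3.1. By Cramér's theorem,

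$$\operatorname{rate}(\delta)\le\binom k2d(-y)=\big((1-\epsilon)^2+o(1)\big)mI.\tag{10}$$

Finally suppose $\delta\ge s\delta_0$ for a fixed $s\in(0,2)$, and put $x=2s\delta_0/\kappa$. Fix $i\in C_{a_*}$. By Lemma 3.1, WRNS fails whenever the off-diagonal entries of $X$ on $\{i\}\times C_1$ have mean at most $x-3/m$. Hence

$$\operatorname{rate}(\delta)\le m\,d(x-3/m)=mI-2s\beta\frac m\kappa\delta_0+O(1).\tag{11}$$

Combining (9), (10) and (11) with $s=1-\epsilon$, and letting $\epsilon\to0$, proves the formula for the supremum. If $\kappa=O(m)$, then (10) and (11) with $s=1+\epsilon$ show that every radius outside $[(1-\epsilon)\delta_0,(1+\epsilon)\delta_0]$ loses at least a constant multiple of $\sqrt m$ in rate. $\square$
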